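# Information Gaps of Convex-Contoured Unimodal Laws on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric information decomposition of You and Cho splits the non-uniformity of a law on $S^{d-1}$ into entropy gaps, one for each harmonic degree. Late gaps are associated with multimodality. We ask how large they can be for a unimodal law. Suppose every superlevel set of the density is convex or a union of hemispheres. Then the gaps at levels $3$ through $L$ sum to at most $(d^2-1)\log L+C_d$, and the coefficient is sharp. No smoothness or concentration bound is needed. On the circle, this covers every unimodal density, and the second gap can be included. For rotationally symmetric unimodal densities with $d\ge3$, the sharp coefficient is half as large. In that class, the largest gap at level $L\ge2$ lies between constant multiples of $1/L$ and $(\log L)^2/L$. Two modes already allow arbitrarily large gaps at any fixed level. For mixtures of $k$ convex-contoured laws, a bound on the first $2k$ gaps bounds each later gap. The number $2k$ is optimal when $d\ge3$.

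## 1 INTRODUCTION

Let $P$ be a probability law on $S^{d-1}\subset\mathbb R^d$, and let $\sigma$ be the uniform law. Write $p_L^P$ for the maximum-entropy density that shares the moments of $P$ through degree $L$. You and Cho (2026) summarize $P$ by the deficits and gaps
$$
D_L(P)=\mathrm{KL}(p_L^P\sigma\,\|\,\sigma),\qquad I_L(P)=D_L(P)-D_{L-1}(P).
$$
The first gap belongs to the von Mises-Fisher (vMF) fit. The second belongs to the Fisher-Bingham fit. In their examples, symmetric multimodal laws produce large gaps at later levels.

A reader of such a profile needs the converse. Does a large late gap rule out a single mode? Small perturbations of $\sigma$ cannot decide this. The issue concerns concentrated laws, whose deficits can be arbitrarily large.

An entropy bound does not decide it either. A unimodal density may consist of a very narrow peak on a broad base. The total residual information $\mathrm{KL}(P\|\sigma)-D_2(P)$ is then as large as we please. We show that convex contours force this information to appear slowly as the level grows. The rate does not depend on the concentration, the anisotropy, or the number of scales in the density.

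**Contributions.** For unimodal laws with convex contours, defined in Section 3, we determine the largest value of $I_3+\dots+I_L$ up to an additive constant. It is $(d^2-1)\log L+O_d(1)$. Under rotational symmetry with $d\ge3$, we find the corresponding coefficient for $I_2+\dots+I_L$. In that class we also determine the largest single gap within a factor of order $(\log L)^2$. Finally, we identify the level by which a mixture of $k$ convex-contoured laws must reveal large information. The main tool is a Markov inequality that is uniform over the class. It allows the moments of $P$ to be run backward under a diffusion adapted to $P$.

## 2 RELATED WORK

**Maximum-entropy hierarchies.** Information projections and their Pythagorean identities go back to Csiszár (1975) and Amari (2001). You and Cho (2026) introduced the spherical profile and developed its invariance and estimation theory. They give no bounds under shape constraints. Barron and Sheu (1991) bound the residual divergence of polynomial and trigonometric exponential families. Their bounds depend on the smoothness of the log-density, so they are not uniform over unimodal laws.

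**Entropy under shape constraints.** Bobkov and Madiman (2011) bounded the divergence of a log-concave law from the Gaussian with the same first two moments. They showed that a bound linear in the dimension is equivalent to the slicing conjecture, since proved by Klartag and Lehec (2025). Such a bound controls all Euclidean gaps after the second. Chung, Sadler and Hero (2017) obtained comparisons of this kind for subclasses of unimodal laws on the line. They also showed that two nested uniform laws defeat any comparison for the whole class. Our extremal examples have their two-scale form. We prove that a comparison survives at every finite moment order, with a sharp logarithmic loss. We know of no earlier bound that is uniform over unimodal laws, even in one dimension.

**Moments, deconvolution, and polynomial inequalities.** Representing a unimodal law as a mixture of uniform laws is Khinchine's idea. Johnson and Rogers (1951) used it for the moment problem, and Olkin and Savage (1970) generalized it. Removing a Gaussian factor from a truncated moment sequence appears in Lindsay (1989). Curto and di Dio (2023) study moment sequences under the heat equation. We use this device and supply a uniform lower bound on the removable diffusion time. Kosov (2026) studies Markov-Bernstein inequalities for product measures, with emphasis on independence of dimension. Our inequality fixes the dimension and normalizes derivatives by the second moments of the law.

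## 3 SETUP

Fix $d\ge2$, and put
$$
S=S^{d-1},\qquad m=d-1,\qquad a=m/2 .
$$
Constants $c,C>0$ and $O(1)$ terms depend only on $d$ unless stated otherwise. We write $PF=\int F\,dP$ and $\|F\|_K=\sup_K|F|$. The uniform law on $K$ is $\sigma_K$. The second-moment matrix is $Q=Q(P)=\mathbb E_P[XX^\top]$.

Let $\mathcal P_L$ contain the restrictions to $S$ of polynomials of degree at most $L$. The level-$L$ moments of $P$ are interior to the moment body exactly when $PF>0$ for every nonzero $F\ge0$ in $\mathcal P_L$. This holds whenever $P$ has a nonzero absolutely continuous part. For interior moments, exponential-family duality gives
$$
\begin{aligned}
D_L(P)&=\min\{\mathrm{KL}(R\|\sigma):R=P\text{ on }\mathcal P_L\}\\
&=\max_{F\in\mathcal P_L}\{-PF-\log\sigma(e^{-F})\}.
\end{aligned}\tag{1}
$$
The maximum is attained at $F=-\log p_L^P$. On the interior, $D_L$ is a convex and continuous function of the moments.

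A subset of $S$ is *convex* if the cone it generates is convex. A closed set of positive measure is *admissible* if it is convex or a union of closed hemispheres. The second option includes closures of complements of convex sets, and hence caps larger than a hemisphere.

We call $P$ *convex-contoured* if it has a density $f$ such that each set $\{f>h\}$, $h>0$, is null or agrees almost everywhere with an admissible set. Let $\mathcal U_d$ denote this class. On the circle, the admissible sets are the closed arcs and the whole circle. Thus, $\mathcal U_2$ consists of all unimodal circular densities. Let $\mathcal R_d\subset\mathcal U_d$ contain the laws whose density is a nondecreasing function of $\mu^\top x$ for some $\mu\in S$. These are the rotationally symmetric unimodal laws.

Every $P\in\mathcal U_d$ has the layer representation
$$
P=\mathbb E\,\sigma_K. \tag{2}
$$
Here $K$ is the admissible superlevel set at a random height $h$ with density $\sigma(f>h)$. Admissible sets are closures of their interiors. The possible values of $K$ are therefore nested.

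## 4 INFORMATION UNDER UNIMODALITY

### 4.1 Convex contours

Define
$$
B(P)=-\tfrac12\log\det\{dQ(P)\}.
$$
This quantity requires no fitting. On $\mathcal U_d$, it determines every deficit after the first up to a logarithmic error.

**Theorem 1 (Sharp cumulative bound).** *Let $d\ge2$ and $L\ge2$. Every $P\in\mathcal U_d$ satisfies*
$$
B(P)\le D_2(P)\le D_L(P)\le B(P)+(d^2-1)\log L+C. \tag{3}
$$
*Moreover,*
$$
\sup_{P\in\mathcal U_d}\{D_L(P)-D_2(P)\}=(d^2-1)\log L+O(1).
$$
*On the circle,*
$$
\sup_{P\in\mathcal U_2}\{D_L(P)-D_1(P)\}=3\log L+O(1).
$$

Thus, a sufficiently large gap at a fixed level $L\ge3$ excludes convex contours. On the circle, a sufficiently large gap at a fixed level $L\ge2$ excludes unimodality.

The proof uses rotations generated by pairs of sample points. For $x,x'\in S$, let
$$
\Omega_{x,x'}F(z)=\big\langle\nabla F(z),\ \langle x',z\rangle x-\langle x,z\rangle x'\big\rangle .
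$$
This infinitesimal rotation preserves $\mathcal P_L$. For independent $X,X'\sim P$, define
$$
A=\tfrac12\,\mathbb E\,\Omega_{X,X'}^2 .
$$

**Proposition 2 (Uniform Markov inequality).** *For $P\in\mathcal U_d$, $L\ge2$, and $F\in\mathcal P_L$,*
$$
P|AF|\le CL^{2d+2}\,P|F|.
$$

It follows that $P$ shares its level-$L$ moments with a law that has diffused under $A$ for a time of order $L^{-2d-2}$. Such a law has enough entropy to give (3).

### 4.2 Rotational symmetry

Symmetry also bounds the second gap. It halves the coefficient and allows us to treat individual levels.

**Theorem 3 (Rotationally symmetric laws).** *Let $d\ge3$ and $L\ge2$. Then*
$$
\sup_{P\in\mathcal R_d}\{D_L(P)-D_1(P)\}=\frac{d^2-1}{2}\log L+O(1),
$$
*and*
$$
\frac cL\le\sup_{P\in\mathcal R_d}I_L(P)\le\frac{C(\log L)^2}{L}.
$$

In particular, one constant bounds every gap after the first, for all laws in $\mathcal R_d$ and all levels. The lower bounds come from an explicit profile.

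**Proposition 4 (A peak on a uniform base).** *Let $d\ge2$ and $P_\epsilon=(1-\epsilon)\delta_\mu+\epsilon\sigma$. For each $L\ge2$,*
$$
\lim_{\epsilon\to0}I_L(P_\epsilon)=
\begin{cases}
\dfrac{d-1}{2}\log\Big(1+\dfrac{d+1}{L-1}\Big),&L\text{ odd},\\[3mm]
\dfrac{d-1}{2}\log\Big(1+\dfrac{d+1}{L+d-3}\Big),&L\text{ even}.
\end{cases}
$$

Replacing the atom by a small cap gives laws in $\mathcal R_d$ with nearly the same gaps. On $S^2$, the limits at levels $2,3,4,5$ are $\log3,\log3,\log2,\log2$. The value $\log3\approx1.10$ exceeds the second gap $0.919$ reported by You and Cho for their girdle example. Hence, a gap of about one nat at level two or three is compatible with a single round mode.

## 5 BEYOND ONE MODE

A mixture can hide its information from several levels. The number of components limits the delay.

**Theorem 5 (Onset level for mixtures).** *Let $d\ge2$ and $k,L\ge1$. If $P$ is a mixture of $k$ laws from $\mathcal U_d$, then*
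$$
D_L(P)\le C_{d,k,L}\{1+D_{2k}(P)\}.
$$
*For $d\ge3$, there is a family of such mixtures along which $D_{2k-1}$ stays bounded and $I_{2k}\to\infty$. Their densities are nonincreasing along every minimizing geodesic from a common point.*

The last statement shows that Theorem 1 fails if convex contours are replaced by star-shaped contours. The next result shows that it fails for two round modes.

**Proposition 6 (Two antipodal clusters).** *Let $d\ge2$. Let $K$ be the cap of radius $\delta$ about $\mu$, and put $P=\frac12\sigma_K+\frac12\delta_{-\mu}$. As $\delta\to0$,*
$$
I_2(P)=(d-1)\log\frac1\delta+O(1),\qquad
I_L(P)=\frac{d-1}{2}\log\frac1\delta+O_{d,L}(1)\quad(L\ge3).
$$

For any finite range of levels, continuity allows the atom to be replaced by a small cap. A long run of large gaps can therefore come from only two modes.

## 6 DISCUSSION

Large late gaps can exclude a convex-contoured single mode. They do not count modes, because two clusters can make all gaps in a fixed range large. The first level with large information is more informative, as Theorem 5 shows. For fixed $L$, these population bounds transfer asymptotically to weighted samples under the consistency theorem of You and Cho.

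We have not evaluated the additive constants, so the results do not yet give a numerical test. The bounds on a single gap in Theorem 3 differ by a factor $(\log L)^2$. We also do not know whether $\sup_{P\in\mathcal U_d}I_L(P)$ tends to zero.

## A PROOFS

### A.1 Standard facts

Let $T$ be a trigonometric polynomial of degree at most $L$, where $L\ge2$. On an interval $J$ of length $\theta\le\pi$, Videnskii's inequality gives
$$
\|T'\|_J\le2L^2\cot(\theta/4)\|T\|_J\le 8L^2\theta^{-1}\|T\|_J \tag{4}
$$
(Borwein and Erdélyi, 1995, Section 5.1). It applies to any $F\in\mathcal P_L$ along a geodesic arc.

Given $\mu\in S$, put $y=(1-\mu^\top x)/2$. Under $\sigma$, this variable has the $\mathrm{Beta}(a,a)$ law. Hence, $\sigma(y\le z)$ is comparable to $z^a$ for $z\le1$. If $H$ is continuous and positive on $S$ with $H(\mu)=1$, Laplace's method gives
$$
\sigma(e^{-\kappa y})\le C\kappa^{-a}\quad(\kappa>0),\qquad
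\sigma(e^{-\kappa yH})\sim b_d\kappa^{-a}\quad(\kappa\to\infty), \tag{5}
$$
where $b_d=\Gamma(2a)/\Gamma(a)$. Taking $F=y/Py$ in (1) yields
$$
D_1(P)\ge a\log(1/Py)-C. \tag{6}
$$

Call a function or law *zonal* if it is invariant under the orthogonal maps fixing $\mu$. The zonal elements of $\mathcal P_L$ are the polynomials in $y$ of degree at most $L$. For zonal laws, moment matching and interiority can be checked on these polynomials, by averaging. The fit of a zonal law is zonal, by uniqueness.

We also use two standard estimates on $S$. The heat operator $e^{t\Delta}$ has a kernel bounded by $Ct^{-a}$ for $0<t\le1$. The Sobolev inequality states that
$$
\|h\|_{m/(m-1)}\le C(\|\nabla h\|_1+\|h\|_1), \tag{7}
$$
with the supremum norm on the left when $m=1$.

### A.2 Proof of Proposition 2

**Lemma 7.** *Let $K$ be admissible, $x,x'\in K$, $L\ge2$, and $F\in\mathcal P_L$. Then*
$$
\|\Omega_{x,x'}F\|_K\le16L^2\|F\|_K,\qquad \|F\|_K\le4(4L)^{2m}\sigma_K|F|.
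$$

*Proof.* First let $K$ be convex, and fix $z\in K$. The tangent vector $x^\circ=x-\langle x,z\rangle z$ has length $\sin\theta$, where $\theta$ is the distance from $z$ to $x$. If it is nonzero, it points along the arc from $z$ to $x$, which lies in $K$. By (4),
$$
|\langle\nabla F(z),x^\circ\rangle|\le8L^2\|F\|_K .
$$
The vector defining $\Omega_{x,x'}$ equals $\langle x',z\rangle x^\circ-\langle x,z\rangle x'^\circ$. This proves the first bound.

Now let $z$ maximize $|F|$ on $K$. Apart from $-z$, the set $K$ is a union of arcs from $z$, of length $\theta(v)\le\pi$ in direction $v$. Put $\epsilon=(4L)^{-2}$. By (4), $|F|\ge\|F\|_K/2$ on the initial fraction $\epsilon$ of each arc. Since $\sin(\epsilon t)\ge\epsilon\sin t$ on $[0,\pi]$,
$$
\int_0^{\epsilon\theta(v)}\sin^{m-1}t\,dt\ge\epsilon^m\int_0^{\theta(v)}\sin^{m-1}t\,dt .
$$
Integration over $v$ gives $\sigma_K|F|\ge\epsilon^m\|F\|_K/2$.

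Finally, let $K$ be a union of closed hemispheres. Each $z\in K$ lies in one of them. For any tangent direction $v$, that hemisphere contains an arc of length $\pi/2$ from $z$ in direction $v$ or $-v$. Thus, $|\nabla F(z)|\le16L^2\|F\|_K/\pi$. The vector defining $\Omega_{x,x'}$ has length at most two, so the first bound follows. For the second, apply the convex case to a hemisphere in $K$ containing a maximizer. It carries at least half the measure of $K$. ∎

Let $K_1,K_2,K_3$ be independent copies of the set in (2). Draw $X,X',X''$ independently and uniformly from them. These points are independent with law $P$. By nesting, all three lie in the largest set $K_*$. Apply the first bound of Lemma 7 twice, and then the second:
$$
\begin{aligned}
P|AF|&\le\tfrac12\mathbb E\,|\Omega_{X,X'}^2F(X'')|
\le CL^4\,\mathbb E\|F\|_{K_*}\\
&\le3CL^4\,\mathbb E\|F\|_{K_1}
\le C'L^{4+2m}P|F|.
\end{aligned}
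$$
Since $4+2m=2d+2$, the proposition follows. ∎

### A.3 Entropy under diffusion

Let $P$ have a density, so that $Q$ is positive definite. Put $N(z)=z^\top Q^{-1}z$. Since $\operatorname{tr}Q=1$, we have $N\ge1$.

Each $\Omega_{x,x'}$ is skew-symmetric on $L^2(\sigma)$. Thus, $A$ is symmetric and $-\sigma(FAF)=\sigma(\Gamma(F))$. With $g=\nabla F(z)$,
$$
\Gamma(F)(z)=\tfrac12\mathbb E\{\Omega_{X,X'}F(z)\}^2=(z^\top Qz)(g^\top Qg)-(z^\top Qg)^2 .
$$
This is the squared area spanned by $Q^{1/2}z$ and $Q^{1/2}g$. The unit vector $u=Q^{-1/2}z/\sqrt N$ is orthogonal to $Q^{1/2}g$. Its inner product with $Q^{1/2}z$ is $N^{-1/2}$. Therefore,
$$
\Gamma(F)\ge g^\top Qg/N. \tag{8}
$$
In particular, $A$ is elliptic. Its Markov semigroup has a smooth positive kernel.

**Lemma 8.** *For a smooth positive density $f$, let $J(f)=\sigma\{f\,\Gamma(\log f)\}$. Then*
$$
\sigma(f\log f)\le-\tfrac12\log\det Q+a\log\{1+J(f)\}+m\log\sigma(fN)+C .
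$$

*Proof.* Change variables from $z$ to $u$. Put $b(u)=u^\top Qu=1/N$, so that $b\le1$ and $|\nabla b|\le2$. The inverse map is $z(u)=Q^{1/2}u/\sqrt b$. The transported density is
$$
\tilde f(u)=f(z(u))\,(\det Q)^{1/2}\,b^{-d/2}.
$$
The gradient of $F(z(u))$ is $b^{-1/2}Q^{1/2}g$. Hence, (8) gives $b^2|\nabla(F\circ z)|^2\le\Gamma(F)\circ z$.

Set $h=b\tilde f$. Then
$$
\nabla h=\tilde f\,\{b\nabla\log(f\circ z)+(1-d/2)\nabla b\}.
$$
Thus, $\|h\|_1\le1$ and $\|\nabla h\|_1\le\sqrt{J(f)}+d$. Jensen's inequality, Hölder's inequality, and (7) give
$$
\frac1m\sigma(\tilde f\log\tilde f)+\sigma(\tilde f\log b)
\le\log\sigma(h\tilde f^{1/m})
\le\log\|h\|_{m/(m-1)}
\le\tfrac12\log\{1+J(f)\}+C .
$$
Also, $-\sigma(\tilde f\log b)=\sigma(f\log N)\le\log\sigma(fN)$. Finally, $b\le1$ implies $\sigma(f\log f)\le\sigma(\tilde f\log\tilde f)-\frac12\log\det Q$. Combining these bounds proves the lemma. ∎

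The remaining theorems use a simpler argument with the ordinary Laplacian.

**Lemma 9.** *Let $P$ have a density. Let $\mathcal W\subset\mathcal P_L$ be a $\Delta$-invariant subspace containing $1$ and $\log p_L^P$. Suppose $P|\Delta F|\le\Lambda P|F|$ on $\mathcal W$, with $\Lambda\ge1$. For $0<\delta\le1$, put $\beta=a\log(\Lambda/\delta)+C_0$, where $C_0$ is a sufficiently large constant depending on $d$. Then some $G\in\mathcal W$ satisfies*
$$
G\ge0,\qquad\sigma(e^{-G})\le e^{-\beta},\qquad D_L(P)\le\beta-(1-\delta)PG .
$$
*In particular, $D_L(P)\le a\log\Lambda+C_0$.*

*Proof.* Let $t=\log(1+\delta)/\Lambda$ and $G=\beta-e^{t\Delta}\log p_L^P$. Jensen's inequality and the heat-kernel bound give
$$
e^{\beta-G}\le e^{t\Delta}p_L^P\le e^\beta .
$$
The middle term integrates to one. This proves the first two claims. In the norm $P|\cdot|$ on $\mathcal W$, the operator $e^{-t\Delta}-\mathrm{Id}$ has norm at most $e^{t\Lambda}-1=\delta$. Therefore,
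$$
\beta-D_L(P)=P(e^{-t\Delta}G)\ge(1-\delta)PG. \qquad\blacksquare
$$

### A.4 Proof of Theorem 1

**Lower bound in (3).** Let $X\sim p_2^P\sigma$, and let $\rho\sim\chi_d$ be independent of $X$. The divergence of $\rho X$ from the standard Gaussian is $D_2(P)$. Its second-moment matrix is $dQ$, with trace $d$. The Gaussian maximum-entropy inequality gives $D_2(P)\ge B(P)$. Monotonicity of $D_L$ follows from (1).

**Upper bound in (3).** Let $\Lambda=CL^{2d+2}\ge1$ be the constant in Proposition 2, and put $t=(\log2)/\Lambda$. For $0\le\tau\le t$, the operator $e^{-\tau A}-\mathrm{Id}$ has norm at most one on $(\mathcal P_L,P|\cdot|)$. Hence,
$$
0\le P(e^{-\tau A}F)\le2PF\qquad(F\in\mathcal P_L,\ F\ge0). \tag{9}
$$
The functional $F\mapsto P(e^{-tA}F)$ is thus positive and maps $1$ to $1$. By separation, it belongs to the moment body. Let $R$ be a probability law representing it.

Start the diffusion generated by $A$ from $R$, and let $f_\tau$ be its density at time $\tau\in(0,t]$. For $F\in\mathcal P_L$,
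$$
\sigma(f_\tau F)=P(e^{-(t-\tau)A}F).
$$
So $f_t\sigma$ matches $P$ on $\mathcal P_L$. Since $N\in\mathcal P_2$, inequality (9) also gives $\sigma(f_\tau N)\le2PN=2d$.

We finish with a differential inequality in the manner of Nash (1958). Put
$$
h(\tau)=\sigma(f_\tau\log f_\tau)+\tfrac12\log\det Q-C_1 .
$$
Integration by parts gives $h'=-J(f_\tau)$. For suitable $C_1$, Lemma 8 reads $h\le a\log(1-h')$. The positive function $v=e^{-h/a}$ therefore satisfies $v'\ge(1-v)/a$. It follows that $1-v(t)\le e^{-(t-\tau)/a}$. Letting $\tau\to0$ gives $v(t)\ge1-e^{-t/a}\ge ct$. By (1),
$$
D_L(P)\le\sigma(f_t\log f_t)\le B(P)+a\log(1/t)+C .
$$
Since $a(2d+2)=d^2-1$, this proves (3).

**Sharpness.** Let $K=\{x\in S:x_1,\dots,x_d\ge0\}$ and $\mu=e_d$. Put
$$
P_\epsilon=(1-\epsilon)\delta_\mu+\epsilon\sigma_K .
$$
Replace the atom by the uniform law on the intersection of $K$ with a small cap about $\mu$. The resulting laws belong to $\mathcal U_d$, and their deficits converge to those of $P_\epsilon$ as the cap shrinks. It therefore suffices to study $P_\epsilon$, and (3) applies to it. Since $\det Q(P_\epsilon)\ge c\epsilon^m$,
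$$
D_2(P_\epsilon)\le a\log(1/\epsilon)+C. \tag{10}
$$

Let $n=\lceil L/(2d)\rceil$. Define a polynomial $\chi$ of degree $d(n-1)$ by
$$
\chi(\sin^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^{2d}.
$$
Then $\chi(0)=1$ and $0\le\chi(v)\le\min\{1,(n^2v)^{-d}\}$ on $[0,1]$. Set $\ell=(x_1+\dots+x_m)/m$, $\eta=L^{-2d-2}$, and
$$
H=\frac{\chi(\ell)^2+\eta}{1+\eta}.
$$
This polynomial is positive, has degree at most $L-1$, and equals one at $\mu$. At a point of $K$ with distance $\theta$ from $\mu$, we have $c\theta\le\ell\le1$ and $y\le\theta^2$. Since $2d>m+2$,
$$
\sigma_K(yH)\le\eta+C\int_0^\infty\theta^{m+1}\min\{1,(n^2\theta)^{-2d}\}\,d\theta\le CL^{-2d-2}.
$$
Use $F=\kappa yH$ in (1), with $\kappa=L^{2d+2}/\epsilon$. Then $P_\epsilon F\le C$. By (5), for fixed $L$ and small $\epsilon$,
$$
D_L(P_\epsilon)\ge a\log(1/\epsilon)+(d^2-1)\log L-C .
$$
Subtracting (10) proves sharpness.

**The circle.** It remains to show that $I_2\le C$ on $\mathcal U_2$. Let $K$ be an arc of length $\ell\le2\pi$, and let $\alpha\in K$. Then
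$$
\sigma_K\{\sin^2(\cdot-\alpha)\}\ge c\ell^2\ge c\,\sigma_K\{1-\cos(\cdot-\alpha)\}.
$$
Generate independent angles $\Theta,\Theta'\sim P$ through (2). Condition on both arcs and on the point from the smaller arc. With $r=\mathbb E_PX$, the last display gives
$$
2\det Q=\mathbb E\sin^2(\Theta-\Theta')\ge c\,\mathbb E\{1-\cos(\Theta-\Theta')\}=c(1-|r|^2).
$$
Choose $\mu$ with $\mu^\top r=|r|$. Then $Py=(1-|r|)/2\le C\det Q$. Inequality (6) gives $D_1\ge B-C$, while (3) gives $D_2\le B+C$. ∎

### A.5 Proof of Proposition 4

For $L\ge1$, define
$$
\lambda_L=\min\{\sigma(yH(y)):\ \deg H\le L-1,\ H\ge0\text{ on }[0,1],\ H(0)=1\}.
$$
We first show that, as $\epsilon\to0$,
$$
D_L(P_\epsilon)=a\log\frac{a}{\epsilon\lambda_L}-a-\log b_d+o(1). \tag{11}
$$

For the lower bound, take a strictly positive $H$ that nearly attains $\lambda_L$. Apply (1) and (5) to $F=\kappa yH$, with $\kappa=a/(\epsilon\lambda_L)$. Here $P_\epsilon F=a\,\sigma(yH)/\lambda_L$ is arbitrarily close to $a$.

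For the upper bound, fix $0<\lambda<\lambda_L$ and put $\kappa=a/(\epsilon\lambda)$. Let $\pi_\kappa$ be the vMF law proportional to $e^{-\kappa y}\sigma$. Under $\pi_\kappa$, the moments of $\kappa y$ converge to those of the gamma law with shape $a$. Thus, for each polynomial $F(y)$,
$$
\pi_\kappa F=F(0)+\epsilon\lambda F'(0)+o(\epsilon),\qquad
\mathrm{KL}(\pi_\kappa\|\sigma)=a\log\kappa-a-\log b_d+o(1).
$$
For fixed $T>1$, the functional $\{P_\epsilon-(1-T\epsilon)\pi_\kappa\}/(T\epsilon)$ maps $1$ to $1$. On polynomials in $y$ of degree at most $L$, it converges to
$$
F\mapsto T^{-1}\{(T-1)F(0)+\sigma F-\lambda F'(0)\}.
$$
Consider the compact set of such polynomials with $F\ge0$ and $\sigma F=1$. Where $F(0)=0$, the definition of $\lambda_L$ gives $\sigma F-\lambda F'(0)\ge1-\lambda/\lambda_L>0$. By compactness, the limit functional is strictly positive on the whole set when $T$ is large. It is then an interior moment vector, and $D_L$ is bounded near it. Convexity gives
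$$
D_L(P_\epsilon)\le(1-T\epsilon)\,\mathrm{KL}(\pi_\kappa\|\sigma)+o(1).
$$
Letting $\lambda\uparrow\lambda_L$ proves (11).

The Markov-Lukács theorem represents each polynomial of degree at most $D$ that is nonnegative on $[0,1]$ as
$$
\omega_1r_1^2+\omega_2r_2^2,\qquad
(\omega_1,\omega_2)=
\begin{cases}
(1,\ y(1-y)),&D\text{ even},\\
(1-y,\ y),&D\text{ odd}.
\end{cases} \tag{12}
$$
Both summands have degree at most $D$ (Szegő, 1975, Theorem 1.21.1). The second summand vanishes at zero, so it can be dropped when computing $\lambda_L$. The endpoint Christoffel formula for Jacobi weights (Szegő, 1975, Section 4.5) is
$$
\min_{\deg r\le n,\ r(0)=1}\int_0^1r^2y^a(1-y)^\gamma\,dy
=\frac{\Gamma(a+1)\Gamma(a+2)\,n!\,\Gamma(n+\gamma+1)}{\Gamma(n+a+2)\Gamma(n+a+\gamma+2)} .
$$
Up to a common factor, this equals $\lambda_{2n+1}$ for $\gamma=a-1$ and $\lambda_{2n+2}$ for $\gamma=a$. Hence,
$$
\frac{\lambda_{2n}}{\lambda_{2n+1}}=1+\frac{a+1}{n},\qquad
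\frac{\lambda_{2n+1}}{\lambda_{2n+2}}=1+\frac{a+1}{n+a}.
$$
By (11), $I_L(P_\epsilon)\to a\log(\lambda_{L-1}/\lambda_L)$. This is the stated limit. ∎

### A.6 Proof of Theorem 3

The limits in Proposition 4 are positive and equal $(d^2-1)/(2L)+O(L^{-2})$. Replacing the atom by a shrinking cap gives both lower bounds.

For the upper bounds, fix $P\in\mathcal R_d$ and put $s=Py$. Since $a\ge1$, the density of $y$ has the form $y^{a-1}w(y)$ with $w$ nonincreasing. This has two consequences. First, a change of variables gives
$$
P\{F(uy)\}\le u^{-a}PF\qquad(F\ge0,\ 0<u\le1). \tag{13}
$$
The same inequality holds for $\sigma$. Second, the law of $y$ is a mixture $\mathbb E\nu_Z$, where $Z\in(0,1]$ and
$$
\nu_z(dy)=az^{-a}y^{a-1}\mathbf 1_{[0,z]}(y)\,dy .
$$
In particular, $s\le\mathbb EZ$.

Write $\|F\|_z=\max_{[0,z]}|F|$. Polynomials of degree at most $L$ satisfy
$$
z\|F'\|_z\le2L^2\|F\|_z,\qquad
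z\,\nu_z|F'|\le CL^2\nu_z|F|,\qquad
\|F\|_z\le CL^{2a}\nu_z|F|. \tag{14}
$$
The first bound is Markov's inequality. The second is its $L^1$ version for Jacobi weights (Mastroianni and Totik, 2000). For the third, Markov's inequality gives a subinterval of length $z/(4L^2)$ on which $|F|\ge\|F\|_z/2$. That interval has $\nu_z$-mass at least $(4L^2)^{-a}$.

**The cumulative bound.** On zonal functions,
$$
\Delta F=y(1-y)F''+a(1-2y)F'.
$$
The second derivative of the trigonometric polynomial $F(z\sin^2(\phi/2))$ is $y(z-y)F''+(z/2-y)F'$. By Bernstein's inequality, its modulus is at most $L^2\|F\|_z$. Together with (14), this gives
$$
z\|\Delta F\|_{z/2}\le CL^2\|F\|_z\le CL^{d+1}\nu_z|F|.
$$
This bounds $z\,\nu_{z'}|\Delta F|$ when $z'\le z/2$. When $z'>z/2$, the second bound in (14) gives
$$
z\,\nu_{z'}|\Delta F|\le2z'\{z'\nu_{z'}|F''|+a\nu_{z'}|F'|\}\le CL^4\nu_{z'}|F|.
$$
Now $4\le d+1$. Averaging over two independent copies of $Z$ yields
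$$
s\,P|\Delta F|\le CL^{d+1}P|F|.
$$
Lemma 9 applies to the zonal polynomials with $\Lambda=CL^{d+1}/s$. With (6), it gives
$$
D_L(P)-D_1(P)\le a(d+1)\log L+C .
$$
This proves the cumulative bound. It also proves the single-gap bound for bounded $L$. We may therefore assume that $L$ is large.

**A nonnegative near-optimizer.** Apply Lemma 9 with $\delta=1/L$, and put $M=PG$. By (6),
$$
e^{-\beta}=c\,s^aL^{-a(d+2)},\qquad
M\le2\{\beta-D_1(P)\}\le C\log L,\qquad
D_L(P)\le\beta-M+\frac ML. \tag{15}
$$
We construct a polynomial of degree at most $L-2$ that performs almost as well as $G$ in (1).

Write $G=\omega_1r_1^2+\omega_2r_2^2$ as in (12). Define $n_j$ by $2n_j+\deg\omega_j=L$, so that $\deg r_j\le n_j$. Put
$$
V=\sum_{j=1}^2y^{j-1}r_j^2,\qquad
H=2\sum_{j=1}^2y^{j-1}\big\{(L^2s)^2(r_j')^2+(n_jr_j-yr_j')^2\big\}.
$$
Both $r_j'$ and $n_jr_j-yr_j'$ have degree at most $n_j-1$. Thus, $\deg H\le L-2$. The identity $n_jr_j=yr_j'+(n_jr_j-yr_j')$ shows that
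$$
H\ge V\quad\text{where }y\le L^2s. \tag{16}
$$

We next bound the means of $V$ and $H$. Let $\Psi(z)=\sum_jz^{j-1}\|r_j\|_z^2$. There is a subinterval of $[0,z]$, of length $z/(4L^2)$, on which $|r_j|\ge\|r_j\|_z/2$. At its midpoint, $y\ge z/(8L^2)$ and $1-y\ge1/(8L^2)$. Therefore, $\Psi(z)\le CL^4\|G\|_z$. By (14),
$$
PV\le\mathbb E\Psi(Z)\le CL^{d+3}M .
$$
Take three independent copies of $Z$, with maximum $Z_*$. Markov's inequality gives
$$
s^2P\{y^{j-1}(r_j')^2\}
\le\mathbb E\big[Z_1Z_2Z_3^{j-1}\|r_j'\|_{Z_3}^2\big]
\le4L^4\,\mathbb E\Psi(Z_*)
\le12L^4\,\mathbb E\Psi(Z).
$$
It also gives $\|n_jr_j-yr_j'\|_z\le3L^2\|r_j\|_z$. Consequently,
$$
PV+PH\le CL^{d+11}M. \tag{17}
$$

**Lowering the degree.** Set $\eta=L^{-d-14}$ and $u=\eta^{1/(L-2)}$. Then $u^{2n_j}\le\eta$ and $u^{-a}\le1+C(\log L)/L$. Define
$$
\widetilde G(y)=\sum_{j=1}^2\omega_j(uy)\{r_j(uy)-u^{n_j}r_j(y)\}^2 .
$$
The terms of degree $n_j$ cancel inside the braces, so $\deg\widetilde G\le L-2$. Use $\omega_j(uy)\le y^{j-1}$ and $(p+q)^2\le(1+1/L)p^2+2Lq^2$. On $[0,1]$, we obtain
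$$
G(uy)\le(1+1/L)\widetilde G+2L\eta V,\qquad
\widetilde G\le(1+1/L)G(uy)+2L\eta V. \tag{18}
$$

The required polynomial is
$$
W=(1+1/L)\widetilde G+2L\eta H+\frac{y}{Ls}\in\mathcal P_{L-2}.
$$
By (13), (15), (17), and (18),
$$
PW\le(1+1/L)^2u^{-a}M+CL^{-2}M+\frac1L\le M+\frac{C(\log L)^2}{L}.
$$
Where $y\le L^2s$, inequalities (16) and (18) give $W\ge G(uy)$. Elsewhere, $W\ge y/(Ls)\ge L/2+y/(2Ls)$. Apply (13) to $\sigma$, and use (5) and (15):
$$
\sigma(e^{-W})\le u^{-a}e^{-\beta}+Ce^{-L/2}(Ls)^a\le e^{-\beta}\Big(1+\frac{C\log L}{L}\Big).
$$
Formula (1) now gives $D_{L-2}(P)\ge\beta-M-C(\log L)^2/L$. Comparison with (15) yields
$$
I_L(P)\le D_L(P)-D_{L-2}(P)\le\frac{C(\log L)^2}{L}. \qquad\blacksquare
$$

### A.7 Proof of Theorem 5

Constants in this proof may depend on $d,k,L$. By monotonicity, we may assume $L\ge2$. Write $P=\sum_jw_jP_j$. Let $q_j$ be the smallest eigenvalue of $Q(P_j)$, with unit eigenvector $v_j$. Put $\eta=\max_jw_jq_j\in(0,1]$.

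The polynomial $F=\eta^{-1}\prod_j(v_j^\top x)^2$ satisfies $PF\le k$. It is at least $\eta^{-1}\min_j(v_j^\top x)^{2k}$. Since $\sigma(|v_j^\top x|\le t)\le Ct$, we get $\sigma(e^{-F})\le C\eta^{1/(2k)}$. Hence,
$$
D_{2k}(P)\ge\frac1{2k}\log\frac1\eta-C. \tag{19}
$$

Next, every admissible $K$ and every $F\in\mathcal P_L$ satisfy
$$
\|F\|_K\ge c\,\sigma(K)^{2L}\|F\|_S. \tag{20}
$$
To see this, use polar coordinates about a maximizer of $|F|$ on $S$. Some half great circle from that point meets $K$ in length at least $c\sigma(K)$. Choose $2L+1$ points of the intersection with mutual distances at least $c'\sigma(K)$. Trigonometric Lagrange interpolation at these points gives (20).

Choose $j$ with $w_jq_j=\eta$, and represent $P_j$ by (2). Generate independent points $X_1,\dots,X_d\sim P_j$. They lie in the largest of their $d$ sets, denoted $K_*$. If $K_*$ is convex, its cone within the unit ball contains the simplex with vertices $0,X_1,\dots,X_d$. Otherwise, $\sigma(K_*)\ge1/2$. In both cases, $|\det(X_1,\dots,X_d)|\le C\sigma(K_*)$. This determinant also has modulus at most one. Thus,
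$$
q_j^d\le\det Q(P_j)=\frac1{d!}\,\mathbb E\det(X_1,\dots,X_d)^2\le C\,\mathbb E\sigma(K).
$$
Lemma 7, inequality (20), and Jensen's inequality give
$$
P|F|\ge cw_j\,\mathbb E\|F\|_K\ge cw_jq_j^{2dL}\|F\|_S\ge c\eta^{2dL}\|F\|_S .
$$
Since $\|\Delta F\|_S\le C\|F\|_S$ on $\mathcal P_L$, Lemma 9 applies with $\Lambda=C\eta^{-2dL}$. Therefore, $D_L(P)\le C\{1+\log(1/\eta)\}$. With (19), this proves the inequality.

For optimality, let $d\ge3$. Choose pairwise nonparallel unit vectors $v_1,\dots,v_k$ orthogonal to $\mu$. Define
$$
K_j=\{x\in S:|v_j^\top x|\le\delta\,\mu^\top x\},\qquad P_\delta=\frac1k\sum_j\sigma_{K_j}.
$$
Each $K_j$ is convex, contains $\mu$, and omits $-\mu$. The density is therefore nonincreasing along minimizing geodesics from $\mu$. Here $\eta\le\delta^2$, so (19) gives $D_{2k}(P_\delta)\to\infty$ as $\delta\to0$.

The laws $P_\delta$ converge weakly to a law $P_0$. Its support is the union of the half-subspheres $\{v_j^\top x=0,\ \mu^\top x\ge0\}$. Suppose $F\in\mathcal P_{2k-1}$ is nonnegative and $P_0F=0$. By analyticity, $F$ vanishes on each full subsphere, which is connected because $d\ge3$. A generic great circle meets these subspheres in $2k$ distinct points. Each is a zero of multiplicity at least two. A nonzero trigonometric polynomial of degree $2k-1$ has at most $4k-2$ zeros, so $F=0$. The level-$(2k-1)$ moments of $P_0$ are therefore interior. By continuity, $D_{2k-1}(P_\delta)$ stays bounded. ∎

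### A.8 Proof of Proposition 6

Constants may depend on $d$ and $L$. Write $K=\{y\le z\}$, where $z=\sin^2(\delta/2)$. The mean of $P$ tends to zero, so $D_1(P)=O(1)$. It suffices to prove that
$$
D_L(P)=\frac{aL}{2}\log\frac1z+O(1)\qquad(L\ge2). \tag{21}
$$

For the lower bound, let $\gamma=a(L-2)\log(1/z)$ and
$$
F=(1-y)(y/z)^{L-1}-\gamma y .
$$
Then $PF\le1-\gamma/2$. For small $z$, we have $\gamma z\le1/4$. Hence, $F\ge y/(4z)-1/2$ on $[0,1/2]$. On $[1/2,1]$, we have $F\ge(1-y)(2z)^{1-L}-\gamma$. Applying (5) at both poles gives
$$
\sigma(e^{-F})\le Cz^a+Ce^\gamma z^{a(L-1)}\le C'z^a .
$$
Formula (1) yields the lower bound in (21).

For the upper bound, fix a small $\epsilon>0$. Let $K'=\{1-y\le\epsilon z^{L-1}\}$ and $P'=\frac12\sigma_K+\frac12\sigma_{K'}$. Write a zonal polynomial as $F=F(1)y^L+(1-y)H$, with $\deg H\le L-1$. Rescaling and equivalence of norms give $\|H\|_{[0,1]}\le Cz^{1-L}\|H\|_{[0,z]}$. By Lemma 7,
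$$
\|F\|_{[0,1]}\le C\{|F(1)|+z^{1-L}\|F\|_{[0,z]}\}\le Cz^{1-L}P'|F|.
$$
These constants do not depend on $\epsilon$. For a suitable fixed $\epsilon$, it follows that
$$
|PF-P'F|\le\epsilon z^{L-1}\|F'\|_{[0,1]}\le P'|F|.
$$
The Hahn-Banach theorem gives a function $h(y)$ with $|h|\le1$ such that $R=(1+h)P'$ matches $P$ on zonal polynomials of degree at most $L$. Both laws are zonal, so they match on $\mathcal P_L$. Matching the mean of $y$ gives $R(K')=1/2+O(z)$. Therefore,
$$
D_L(P)\le\mathrm{KL}(R\|\sigma)\le R(K)\log\frac1{\sigma(K)}+R(K')\log\frac1{\sigma(K')}=\frac{aL}{2}\log\frac1z+O(1).
$$
This proves (21). ∎
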